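# A Sharp Threshold for Aggregate Efficiency in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mudekereza (2025) shows that a typical joint distribution of $n$ sampled actions has nearly binomial counts, and interprets this as an aggregate efficiency benchmark. His theorem concerns samples centered at one half, whereas equilibrium requires them to be centered at the actual distribution of play. We extend the benchmark to every distribution of play and every finite-action population game with continuous payoffs and atomless payoff shocks. We use a family of log-concave priors that treat all signal sequences symmetrically and are indexed by a tail exponent $\beta\ge0$. Nature draws correlation structures on a fine grid of states and interpolates, and agents' estimates approach their sample frequencies uniformly. With $K$ actions, equilibria approach Nash equilibria in every game if and only if $\beta\ge\beta_K$. The threshold is given by an explicit variational formula: it equals $1/2$ for two actions and tends to $1$ as $K$ grows. Lebesgue measure has $\beta=0$ and therefore fails. We identify the law of its typical samples at every state.

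## 1. Introduction

Suppose a transit authority wants to forecast how many commuters will drive. Each commuter gauges congestion from the choices of some acquaintances and treats these observations as independent. The authority knows that they are correlated, but it does not know how. If commuters have many observations and nobody has engineered the correlations, can the authority rely on the Nash forecast?

The main theorem of Mudekereza (2025) suggests that it can. Draw a joint distribution of $n$ binary signals from Lebesgue measure on the simplex. With high probability, the law of their sum is close to a binomial law, and that law arises in an independent-sampling equilibrium of *some* game.

This leaves the authority's question open, because the binomial law in the theorem has success probability $1/2$. If 68% of commuters drive, every signal must equal "drive" with probability $0.68$. Such joint distributions form a null set, about which the theorem says nothing. The authority needs to know what is typical *within* that set, and what follows for its own game.

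We answer both questions for a family of priors with a tail exponent $\beta\geq0$ and a shape parameter $\kappa\ge1$. A larger $\beta$ makes it less likely that a few signal sequences receive very large weight. The case $\beta=0$ gives the symmetric Dirichlet distributions, including Lebesgue measure. Every prior in the family satisfies the original benchmark (Proposition 1), yet their equilibrium predictions differ.

Our main result, Theorem 1, gives the exact dividing line. Assume that agents' estimates approach their sample frequencies uniformly, and that Nature draws the correlation structure on a fine grid of states and interpolates. Then large-sample equilibria are Nash in every $K$-action game if and only if

$$\beta\ \ge\ \beta_K:=1-\inf_{z}\frac{\log K-\text{entropy}(z)}{\text{varentropy}(z)} .$$

The infimum is over distributions $z$ on $K$ actions with positive varentropy. Theorem 2 describes the typical samples behind this result, uniformly over states. Table 1 summarizes the case of two actions.

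**Table 1: Two actions, with a share $\theta$ taking the first**

| Prior | Typical large sample | Limit equilibria |
|---|---|---|
| $\beta=0$ | Either fair coin flips or a unanimous sample | Not Nash in some games |
| $0<\beta<1/2$ | Frequency splits between two values when $\theta\ne1/2$ is near $1/2$ | Not Nash in some games |
| $\beta\ge1/2$ | Frequency converges to $\theta$ | Nash in every game |
| $\beta=1$ | Count is binomial in total variation, for each fixed $\theta$ | Nash in every game |

Above the threshold, the benchmark thus becomes a statement about every given game. Under Lebesgue measure, however, harmful correlation is typical and needs no manipulator. With congestion cost $\theta^3$, the Nash share is about $0.682$, while equilibria converge almost surely to $7/11\approx0.636$.

*— Related literature:* The equilibrium concept is that of Mudekereza (2025), which builds on Osborne and Rubinstein (2003) and Salant and Cherry (2020). Concentration near the symmetric binomial law under Lebesgue measure was suggested by Vellaisamy and Punnen (2001) and proved by Chevallier (2011); see also Fraiman, Moreno and Ransford (2023). Fontana and Semeraro (2025) identify the induced Dirichlet law of the counts. Mudekereza (2025) treats symmetric Dirichlet priors and several actions, again around the uniform state. Fontana and Semeraro (2026) construct extreme points of the sets of Bernoulli distributions with given marginals. We study the typical points of these sets, and we know of no earlier version of the limit laws away from the uniform state or of the threshold.

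Several of our tools are borrowed. Representing a random point of a polytope by conditioned independent variables is the maximum entropy method of Barvinok and Hartigan (2010). Gamboa and Venker (2025) use it to prove limit theorems with a fixed number of constraints and no dominant coordinate. Here the number of constraints grows, and one coordinate can carry a fixed share of the mass. Related condensation effects appear in Chatterjee (2017) and Dittmer, Lyu and Pak (2020). The prior with $\beta=1$ is a variant of the entropic prior of Skilling (1989). Splitting a state to attain a convex envelope is familiar from Aumann and Maschler (1995) and Kamenica and Gentzkow (2011).

*— Organization:* Sections 2 and 3 set out the model and the solution concept. Section 4 states the main results, Section 5 applies them to two-action games, and Section 6 discusses robustness and limitations. All proofs are in Appendix A.

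## 2. Framework

### 2.1 Setup and Preliminaries

A unit mass of agents chooses from $\mathcal A=\{1,\dots,K\}$, where $K\ge2$. The *state* $\theta\in\Sigma:=\Delta(\mathcal A)$ lists the shares taking each action. We write $u_S$ for the uniform distribution on a nonempty set $S\subseteq\mathcal A$, and $u:=u_{\mathcal A}$.

An agent of type $\xi\in\mathbb R^K$ receives $\xi_a+c_a(\theta)$ from action $a$. A *game* consists of continuous functions $c_a:\Sigma\to\mathbb R$ and a type distribution under which $\xi_a-\xi_{a'}$ is atomless whenever $a\ne a'$.

Let $Q_a(v)$ be the mass of types for which $a$ maximizes $\xi_a+v_a$. Ties are null, so $Q:\mathbb R^K\to\Sigma$ is continuous. The aggregate best response is $b(\theta):=Q(c(\theta))$, and a Nash equilibrium (NE) is a fixed point of $b$.

### 2.2 Sampling Process

Each agent observes a sequence $x\in\Omega:=\mathcal A^n$, where $n\geq2$, and retains its frequency vector $z(x)$. This vector lies in $Z_n:=\Sigma\cap n^{-1}\mathbb Z^K$. Put $R:=K^n$ and $\Delta_n:=\Delta(\Omega)$.

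For $p\in\Delta_n$, let $\mathscr L_n(p)$ be the law of $z(x)$ when $x\sim p$. Independent sampling gives the multinomial law $\mathscr B_n(\theta):=\mathscr L_n(\theta^{\otimes n})$. The joint distributions compatible with state $\theta$ form the polytope

$$\mathcal F_n(\theta):=\{p\in\Delta_n:\ p(x_i=a)=\theta_a\ \text{ for all } i,a\}.$$

If $p\in\mathcal F_n(\theta)$, then $\mathscr L_n(p)$ has mean $\theta$. An *information structure* is a continuous map $\theta\mapsto p(\cdot|\theta)\in\mathcal F_n(\theta)$.

### 2.3 Statistical Inference

An inference procedure $G$ assigns a belief $G_{n,z}\in\Delta(\Sigma)$ to each $n$ and each $z\in Z_n$.

**Definition 1.** $G$ is *convergent* if $\max_{z\in Z_n}\int\|\theta-z\|\,G_{n,z}(d\theta)\to0$.

Two examples arise when agents neglect correlation: maximum likelihood (MLE), where $G_{n,z}=\delta_z$, and Bayesian updating from a fixed Dirichlet prior.

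The agents who observe $z$ choose the action shares $\sigma_n(z):=Q\left(\int c\,dG_{n,z}\right)$. For convergent $G$, uniform continuity gives

$$\max_{z\in Z_n}\|\sigma_n(z)-b(z)\|\to0. \tag{1}$$

## 3. Equilibrium Concept

**Definition 2** (Mudekereza, 2025). A *correlated sampling equilibrium with statistical inference* (CoSESI) is a state $\theta$ such that

$$\theta=\int\sigma_n\,d\mathscr L_n\big(p(\cdot|\theta)\big). \tag{2}$$

Brouwer's theorem gives existence. When $p(\cdot|\theta)=\theta^{\otimes n}$, a solution is a SESI, the independent-sampling equilibrium of Salant and Cherry (2020).

## 4. Aggregate Efficiency

### 4.1 Priors over Correlation Structures

Fix $\kappa\ge1$ and $\beta\ge0$, and let $V(t):=\int_0^t\log^\beta(1+s)\,ds$. The prior $\nu_n$ on $\Delta_n$ has density proportional to

$$\prod_{x}p_x^{\kappa-1}\exp\{-V(Rp_x)\}. \tag{3}$$

This density is log-concave and invariant under all permutations of the $R$ sequences. It refers neither to a state nor to a game. When $\beta=0$ we have $V(t)=t$, so $\nu_n$ is the symmetric Dirichlet distribution with parameter $\kappa$. If also $\kappa=1$, it is Lebesgue measure.

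**Proposition 1.** *There is $C=C(K)$ such that, for all $\beta\ge0$, $\kappa\ge1$ and $\epsilon\in(0,1]$,*

$$\nu_n\Big(d_{TV}\big(\mathscr L_n(p),\mathscr B_n(u)\big)\ge\epsilon\Big)\le\exp\big(Cn^{K-1}-\epsilon^2K^n/16\big).$$

This implies Theorem 1 of Mudekereza (2025), and his Theorem 2 for $\kappa\ge1$, because $1/2$ is a SESI of the two-action game with cost $\theta$ and MLE. The bound does not depend on $\beta$, so that benchmark cannot distinguish among our priors.

To study equilibrium, we condition on the state. Let $\nu_n^\theta$ be the probability measure on $\mathcal F_n(\theta)$ whose density with respect to volume is proportional to (3), with the product taken over $x\in(\operatorname{supp}\theta)^n$. For interior $\theta$, this is the law of $\nu_n$ given that all $n$ marginals equal $\theta$. The bound in Proposition 1 also holds for $\nu_n^u$.

**Definition 3.** Fix integers $N_n\to\infty$ with $\log N_n=O(n)$, and triangulate $\Sigma$ with vertex set $Z_{N_n}$ and mesh $O(1/N_n)$. A *generic information structure* $P_n$ is obtained by drawing $P_n(\cdot|\theta)\sim\nu_n^\theta$ at each vertex and interpolating affinely. The draws may be arbitrarily dependent, across vertices and across $n$.

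Interpolation preserves the marginal constraints, since they are linear. With independent draws, $\beta=0$ and $\kappa=1$, $P_n$ is uniformly distributed on the polytope of all information structures that are affine on the cells of the triangulation.

**Definition 4.** A game is *efficient* under the prior if, almost surely, for every convergent $G$, every limit point of every sequence of CoSESIs under $(P_n)$ is an NE.

### 4.2 Main Result: The Efficiency Threshold

Define the divergence from uniformity, the varentropy and the threshold by

$$D(z):=\sum_a z_a\log(Kz_a),\qquad W(z):=\operatorname{Var}_{a\sim z}(\log z_a),$$

$$r_K:=\sup_{z\ne u}\frac{W(z)}{D(z)},\qquad \beta_K:=1-\frac1{r_K}.$$

A *splitting* of $\theta$ is a probability measure on $\Sigma$ with mean $\theta$. For $\beta>0$, let $\mathcal M_\beta(\theta)$ be the set of splittings $\mu$ that minimize $\int D^\beta d\mu$. The minimum value, denoted $\Phi_\beta(\theta)$, is the convex envelope of $D^\beta$ at $\theta$.

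For $\beta=0$, let $\mathcal M_0(\theta)$ consist of the single splitting $\sum_S w_S(\theta)\delta_{u_S}$, where

$$w_S(\theta):=|S|\Big(\min_{a\in S}\theta_a-\max_{a\notin S}\theta_a\Big)^+$$

and an empty maximum is zero. If $\theta_1\ge\dots\ge\theta_K\geq\theta_{K+1}:=0$, the set $\{1,\dots,j\}$ has weight $j(\theta_j-\theta_{j+1})$ and all other sets have weight zero. These are the level-set weights of the Lovász (1983) extension, rescaled by $|S|$.

**Theorem 1 (Aggregate Efficiency).** *Fix $K\ge2$, $\kappa\ge1$, $\beta\ge0$ and generic information structures $(P_n)$.*

1. *Almost surely, the following holds for all games and all convergent $G$ simultaneously. Every limit point $\theta$ of CoSESIs satisfies*
$$\theta=\int b\,d\mu\quad\text{for some }\mu\in\mathcal M_\beta(\theta).$$
2. *Every game is efficient if and only if $\beta\ge\beta_K$. If $\beta<\beta_K$, there is a game in which, almost surely and for every convergent $G$, all CoSESIs converge to a state that is not an NE.*
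3. *$\beta_2=1/2$. For $K\ge3$, $1/2<\beta_K<1$. Moreover, $\beta_K\to1$ as $K\to\infty$.*

Hence the priors with $\beta\ge1$ are exactly those that are efficient in all games with any number of actions. The theorem rests on the following description of typical samples.

**Theorem 2 (Generic Samples).** *Fix $K\ge2$ and $\kappa\ge1$.*

1. *Let $\beta=0$. There is $C=C(K)$ such that, for all large $n$ and all $\theta\in\Sigma$,*
$$\nu_n^\theta\left(d_{TV}\Big(\mathscr L_n(p),\ \sum_S w_S(\theta)\,\mathscr B_n(u_S)\Big)>\frac C{\sqrt n}\right)\le\exp(-2^{n/2}).$$
2. *Let $\beta>0$. There is a sequence $\gamma_n\to0$ such that, for all $n$ and all $\theta\in\Sigma$,*
$$\nu_n^\theta\left(\int D^\beta\,d\mathscr L_n(p)>\Phi_\beta(\theta)+\gamma_n\right)\le\exp(-K^n).$$

#### 4.2.1 Discussion

Under Lebesgue measure, sample frequencies behave as if each agent were shown only the $j$ most popular actions, for a random $j$, and saw those actions equally often. With two actions and a share $\theta\ge1/2$, the count is approximately distributed as

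$$2(1-\theta)\,\mathrm{Bin}(n,1/2)+(2\theta-1)\,\delta_n. \tag{4}$$

At $\theta=1/2$ this is the original benchmark. At any larger $\theta$, a fixed fraction of agents sees a unanimous sample.

This does not contradict the theorems of Mudekereza (2025). It does show that their interpretation, on which harmful correlation is nongeneric, fails under Lebesgue measure once the marginals must match the state. Better inference cannot recover the state either. The mixtures at any two interior states share the component $\mathscr B_n(u)$, so no estimator based on the sample frequency is consistent.

#### 4.2.2 Proof Sketch

Only a fraction of about $e^{-nD(z)}$ of all sequences has frequency $z$. To place substantial mass on them, Nature must make their probabilities about $e^{nD(z)}$ times the average. For $\beta>0$, the log-density (3) charges approximately $Rn^\beta D(z)^\beta$ per unit of mass placed in this way. This charge dominates volume effects, so Nature selects a cheapest splitting of $\theta$. The trivial splitting is the unique cheapest one at every state exactly when $D^\beta$ is strictly convex, which is the condition $\beta\ge\beta_K$.

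For $\beta=0$ only volume effects remain. We show that $\nu_n^\theta$ concentrates around the analytic center of $\mathcal F_n(\theta)$, and we compute that center layer by layer.

## 5. Games with Two Actions

Let $K=2$ and identify states with the share $\theta\in[0,1]$ taking the first action. In the *substitutes game* of Salant and Cherry (2020) and Mudekereza (2025), this action pays $\xi-c(\theta)$ and the other pays zero. Here $\xi\sim\mathcal U[0,1]$, and $c:[0,1]\to[0,1]$ is continuous and nondecreasing. Thus $b=1-c$, and there is a unique NE, $\theta_{\rm NE}$.

### 5.1 The Size of the Inefficiency

Set $z_0:=1$, and $z_\beta:=1/2$ for $\beta\ge1/2$. For $0<\beta<1/2$, let $z_\beta$ be the root in $(1/2,1)$ of

$$\beta\,(z-1/2)\,D'(z)=D(z),$$

which is shown in the appendix to exist and be unique. Put $U_\beta:=(1-z_\beta,1/2)\cup(1/2,z_\beta)$. Let $\hat c$ be obtained from $c$ by replacing its graph over each interval of $U_\beta$ with the chord.

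**Proposition 2.** *In a substitutes game, almost surely and for every convergent $G$, all CoSESIs converge to the unique solution of $1-\theta=\hat c(\theta)$. The game is therefore efficient if and only if $\hat c(\theta_{\rm NE})=c(\theta_{\rm NE})$. If $c$ is strictly convex, the limit is below $\theta_{\rm NE}$ when $\theta_{\rm NE}\in U_\beta$, and equals it otherwise.*

**Example 1.** Let $c(\theta)=\theta^3$, so that $\theta_{\rm NE}\approx0.682$. For $\beta\ge1/2$, CoSESIs converge to $\theta_{\rm NE}$. Under Lebesgue measure, $\hat c(\theta)=(7\theta-3)/4$ on $[1/2,1]$, so they converge to $7/11$.

### 5.2 Recovering the Binomial Benchmark

We now ask when the total variation conclusion of the original theorem holds away from $1/2$. Let $\mathscr N_n(\theta,v)$ be the law on $Z_n$ with weights proportional to $\exp\{-n(z-\theta)^2/(2v)\}$. Put

$$v_\beta(\theta):=\frac{\theta(1-\theta)}{1+(\beta-1)\,W(\theta)/D(\theta)}.$$

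**Theorem 3.** *Let $K=2$, $\kappa\geq 1$ and $\beta>1/2$, and let $I\subset(0,1)\setminus\{1/2\}$ be compact. There are $C$ and $\epsilon_n\to0$ such that, for all large $n$ and all $\theta\in I$, with $\nu_n^\theta$-probability at least $1-e^{-n^2}$,*

$$d_{TV}\big(\mathscr L_n(p),\mathscr N_n(\theta,v_\beta(\theta))\big)\le\epsilon_n\quad\text{and}\quad \operatorname{Var}\mathscr L_n(p)\le Cn^{-\min\{\beta,1\}}.$$

*In particular, for $\theta\in I$, $d_{TV}(\mathscr L_n(p),\mathscr B_n(\theta))\to0$ in probability if and only if $\beta=1$.*

At $\beta=1$, the equilibrium sample is close to the SESI sample of the *same* game.

**Corollary 1.** *Let $\beta=1$ and $N_n/\sqrt n\to\infty$. Consider a substitutes game with $c\in C^2[0,1]$, MLE, and $\theta_{\rm NE}\notin\{0,1/2,1\}$. Let $\theta_n^{\rm S}$ be a SESI. Almost surely, every sequence of CoSESIs $\theta_n$ satisfies*

$$\theta_n=\theta_{\rm NE}+O(1/n)\quad\text{and}\quad d_{TV}\big(\mathscr L_n(P_n(\cdot|\theta_n)),\mathscr B_n(\theta_n^{\rm S})\big)\to0.$$

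## 6. Extensions and Concluding Remarks

### 6.1 Robustness

For $\beta>0$, only the tail of $V$ matters for Theorems 1 and 2. Both theorems, and Proposition 2, hold for every continuous $V:[0,\infty)\to\mathbb R$ such that

$$V(t)/(t\log^\beta t)\to\tau\in(0,\infty)\quad\text{as }t\to\infty. \tag{5}$$

Convexity of $V$ is not needed, and the appendix proves this version.

Our results have three limitations. The proofs require $\kappa\ge1$, so Dirichlet priors with smaller parameters are not covered. Theorem 3 is proved only for two actions and $\beta>1/2$. Finally, when $K\ge3$ and $0<\beta<\beta_K$, we do not select among multiple cheapest splittings.

### 6.2 Conclusion

Symmetric ignorance about correlations does not settle whether individual biases cancel in the aggregate. Within our family of priors, the answer depends on the tail exponent. At or above $\beta_K$, large-sample equilibria are Nash in every game. Below it, and in particular under Lebesgue measure, typical correlation structures distort some games permanently.

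## Appendix A: Proofs for the Main Text

We use the standard bounds of the method of types (Cover and Thomas, 2006, Section 11.1). For $z\in Z_n$, $x\in\Omega$ and $\zeta\in\Sigma$,

$$\frac{e^{-nD(z)}}{|Z_n|}\le\mathscr B_n(u)(z)\le e^{-nD(z)},\qquad R\,\zeta^{\otimes n}(x)\le e^{nD(z(x))},\qquad |Z_n|\le(n+1)^{K-1}. \tag{6}$$

We also use four facts about log-concavity.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A log-concave density $g$ on $\mathbb R^m$ with mean zero satisfies $\sup g\le e^mg(0)$ (Fradelizi, 1997).
- **(F3)** A real random variable with a log-concave density is at least its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).
- **(F4)** If $X\ge0$ has a log-concave density, then $\mathbb EX^k\le k!\,(\mathbb EX)^k$ for integers $k\geq1$ (Karlin, Proschan and Barlow, 1961).

### Preliminary Lemmas

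Let $s^*=1$ if $\beta=0$, and $s^*=\infty$ otherwise. For $s<s^*$, let $T_s>0$ have the log-concave density proportional to $t^{\kappa-1}e^{st-V(t)}$. Put $M(s):=\mathbb ET_s$.

**Lemma 1.** *$M$ is a smooth increasing bijection from $(-\infty,s^*)$ onto $(0,\infty)$, and $M(s)\le\kappa/|s|$ for $s<0$. If $\beta=0$, then $M(s)=\kappa/(1-s)$. If $\beta>0$, then $\log M(s)=s^{1/\beta}+o(1)$ as $s\to\infty$.*

*Proof.* We have $M'(s)=\operatorname{Var}T_s>0$. Integration by parts gives $\mathbb E[T_s(V'(T_s)-s)]=\kappa$. Since $V'\ge0$, the bound for $s<0$ follows. For $\beta=0$, $T_s$ is a Gamma variable with the stated mean.

For $\beta>0$, put $t_s:=\exp(s^{1/\beta})$. The log-density of $T_s/t_s$ is concave. Its slope at a fixed $a>0$ is

$$\frac{\kappa-1}{a}+t_s\big(s-\log^\beta(1+at_s)\big)=\frac{\kappa-1}a-t_s\,s^{1-1/\beta}\big(\beta\log a+o(1)\big).$$

This tends to $+\infty$ for $a<1$ and to $-\infty$ for $a>1$. By concavity, $T_s/t_s\to1$ in probability, with uniformly exponential upper tails. Hence $M(s)/t_s\to1$. The limits at the two ends of the domain give surjectivity. ∎

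**Lemma 2.** *For interior $\theta$, there is $\lambda\in\mathbb R^K$ such that*

$$\bar p_x:=R^{-1}M\big(\langle\lambda,z(x)\rangle\big)$$

*defines an element of $\mathcal F_n(\theta)$. For $\theta=u$, $\bar p$ is uniform.*

*Proof.* Let $\Psi$ be a primitive of $M^{-1}$, extended to $0$ by its limit, which may be $+\infty$. It is strictly convex, with slope tending to $-\infty$ at zero. The polytope $\mathcal F_n(\theta)$ contains the strictly positive point $\theta^{\otimes n}$. Hence $\sum_x\Psi(Rp_x)$ has a unique minimizer $\bar p$ on it, and $\bar p$ is strictly positive.

The first-order conditions read $M^{-1}(R\bar p_x)=\sum_i\lambda_i(x_i)$ for some functions $\lambda_i$ on $\mathcal A$. By uniqueness, $\bar p$ is invariant under permutations of the $n$ positions. Averaging the conditions over these permutations gives the stated form. The last claim follows from Jensen's inequality. ∎

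We call $\bar p$ the *center* of $\nu_n^\theta$. The center of $\nu_n$ is the uniform distribution. The next lemma adapts a familiar argument about sections through a centroid.

**Lemma 3.** *Let $X$ have a log-concave density $f$ on $\mathbb R^R$ with mean zero. Let $E$ be a subspace of codimension $m\geq1$, and let $\nu$ be the normalized restriction of $f$ to $E$. For every linear functional $\ell$ and every $t>0$,*

$$\nu(\ell\ge t)\le e^2(4e)^m\,\mathbb P\big(\ell(X)\ge t/2\big)^2.$$

*Proof.* Assume $\ell\neq0$. For $y\in E^\perp$, put

$$g(y):=\int_{y+E}f,\qquad F(y,t):=\int_{(y+E)\cap\{\ell\ge t\}}f.$$

By (F1), $F$ is log-concave in $(y,t)$, and $g$ is a log-concave density with mean zero. By (F2), $F(y,0)\le g(y)\le e^mg(0)$. Therefore

$$F(y/2,t/2)\ge\sqrt{F(0,t)F(y,0)}\ge\sqrt{\frac{F(0,t)}{e^mg(0)}}\;F(y,0).$$

Integrating over $y$ and using (F3) gives

$$2^m\,\mathbb P(\ell(X)\ge t/2)\ge e^{-1}\sqrt{\frac{F(0,t)}{e^mg(0)}}.$$

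Since $\nu(\ell\ge t)=F(0,t)/g(0)$, squaring proves the claim. ∎

**Lemma 4.** *Let $\nu$ be $\nu_n$, or $\nu_n^\theta$ with $\theta$ interior, and let $\bar p$ be its center. Suppose $\bar p_x\le\eta$ for every $x$, with at most one exception. There is $C=C(K)$ such that, for $\epsilon\in(0,1]$,*

$$\nu\Big(d_{TV}\big(\mathscr L_n(p),\mathscr L_n(\bar p)\big)\ge\epsilon\Big)\le\exp\Big(Cn^{K-1}-\frac{\epsilon^2}{16\eta}\Big).$$

*Proof.* Let $s_x:=M^{-1}(R\bar p_x)$, and take independent variables $X_x$ distributed as $T_{s_x}/R$. Then $X$ is log-concave with mean $\bar p$. Its density is proportional to (3) multiplied by $\exp(R\sum_xs_xp_x)$.

The last factor is constant on the support of $\nu$. Indeed, $\sum_xs_xp_x=\langle\lambda,\theta\rangle$ on $\mathcal F_n(\theta)$, and $s_x$ is constant in the case of $\nu_n$. So $\nu$ is the law of $X$ restricted to an affine subspace through $\bar p$ of codimension at most $nK$.

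Let $B\subseteq\Omega$ avoid the exceptional sequence, and put $Y:=\sum_{x\in B}(X_x-\bar p_x)$. By (F4), for $|h|\le1/(2\eta)$,

$$\log\mathbb Ee^{hY}\le\sum_{x\in B}\sum_{k\ge2}|h|^k\bar p_x^k\le2h^2\eta.$$

Taking $h=\pm\epsilon/(8\eta)$ gives $\mathbb P(\pm Y\ge\epsilon/2)\le\exp(-\epsilon^2/(32\eta))$. By Lemma 3, for each sign,

$$\nu\big(\pm(p(B)-\bar p(B))\ge\epsilon\big)\le e^2(4e)^{nK}\exp\big(-\epsilon^2/(16\eta)\big).$$

The total variation distance is the maximum of $|p(B)-\bar p(B)|$ over the $2^{|Z_n|}$ unions of frequency classes. By passing to complements, we may assume that $B$ avoids the exceptional sequence. A union bound completes the proof. ∎

### Proof of Proposition 1

Apply Lemma 4 with $\eta=1/R$. The same argument applies to $\nu_n^u$. ∎

### Proof of Theorem 2.1

When $\beta=0$, the measure $\nu_n^\theta$ depends only on the actions in $\operatorname{supp}\theta$. The claim is trivial if there is only one such action. By discarding unused actions, we may therefore assume that $\theta$ is interior and $K\ge2$. All constants below depend only on $K$.

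*Step 1: The form of the center.* By Lemmas 1 and 2,

$$\bar p_x=\frac1{\langle\omega,z(x)\rangle}$$

for some $\omega\in\mathbb R^K$. Evaluating at constant sequences shows that every $\omega_a$ is positive. Relabel the actions so that $\omega_1\le\dots\le\omega_K$. Since

$$\theta_a=\sum_{x_2,\dots,x_n}\frac{n}{\omega_a+\omega_{x_2}+\dots+\omega_{x_n}},$$

we have $\theta_1\ge\dots\ge\theta_K$.

Partition $\Omega$ into the layers $\Omega_j:=\{x:\max_ix_i=j\}$. On $\Omega_j$,

$$\omega_j/n\le\omega_jz_j(x)\le\langle\omega,z(x)\rangle\le\omega_j. \tag{7}$$

*Step 2: Concentration.* By (7), the entries of $\bar p$ within a layer differ by a factor of at most $n$. The layer $\Omega_1$ is a single sequence, and every other layer has at least $2^n-1$ elements. Thus Lemma 4 applies with $\eta=n/(2^n-1)$.

Take $\epsilon=n^{-1/2}$. For large $n$, uniformly in $\theta$, we obtain $d_{TV}(\mathscr L_n(p),\mathscr L_n(\bar p))<n^{-1/2}$ outside an event of probability $\exp(-2^{n/2})$.

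*Step 3: The center is nearly uniform on each layer.* Write $u_j:=u_{\{1,\dots,j\}}$ and $U_j:=u_j^{\otimes n}$. The conditional law $\bar p(\cdot|\Omega_j)$ is proportional to $hU_j$, where

$$h(x):=\mathbf 1_{\Omega_j}(x)\,\frac{\langle\omega,u_j\rangle}{\langle\omega,z(x)\rangle}.$$

By (7), $0\le h\le n$. If $x\in\{1,\dots,j\}^n$ and $z_j(x)\ge1/(2j)$, then (7) also gives

$$|h(x)-1|\le2j\,\|z(x)-u_j\|_1.$$

Under $U_j$, we have $\mathbb E\|z-u_j\|_1\le\sqrt{j/n}$. Hoeffding's inequality gives $U_j(z_j<1/(2j))\le e^{-n/(2j^2)}$. Hence

$$d_{TV}\big(\bar p(\cdot|\Omega_j),U_j\big)\le\mathbb E_{U_j}|h-1|\le2j\sqrt{j/n}+ne^{-n/(2j^2)}\le Cn^{-1/2}.$$

*Step 4: The weights.* Put $\bar w_j:=\bar p(\Omega_j)$. Step 3 gives $d_{TV}(\bar p,\sum_j\bar w_jU_j)\le Cn^{-1/2}$. Comparing the laws of $x_1$ yields

$$\Big|\theta_a-\sum_{j\ge a}\frac{\bar w_j}j\Big|\le Cn^{-1/2}\quad\text{for every }a.$$

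Taking consecutive differences gives $\bar w_j=j(\theta_j-\theta_{j+1})+O(n^{-1/2})$, uniformly in $\theta$. Together with Step 2, this proves the claim. ∎

### Proof of Theorem 2.2

We use only the continuity of $V$ and (5). Our original $V$ satisfies (5) with $\tau=1$. Every $o(1)$ below is uniform in the state and in the joint distributions involved. If $\theta$ is a vertex of $\Sigma$ the claim is trivial, so assume that it is not.

Put $\delta:=n^{-1/2}$ and

$$\mathcal E(p):=\frac1{\tau Rn^\beta}\sum_xV(Rp_x),\qquad \iota_p(x):=\frac1n\log^+(Rp_x)\in[0,\log K].$$

For every $\epsilon>0$ there is $C_\epsilon$ such that

$$|V(t)/\tau-t(\log^+t)^\beta|\le\epsilon\,t(\log^+t)^\beta+C_\epsilon\quad\text{for all } t\geq 0.$$

Therefore

$$\mathcal E(p)=\sum_xp_x\,\iota_p(x)^\beta+o(1). \tag{8}$$

*Step 1: A lower bound on $\mathcal E$.* If $\iota_p(x)<D(z(x))-\delta$, then $p_x<R^{-1}e^{nD(z(x))-n\delta}$. By (6), these sequences have total $p$-mass at most $|Z_n|e^{-n\delta}=o(1)$. So (8) gives

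$$\mathcal E(p)\ge\int D^\beta\,d\mathscr L_n(p)-o(1). \tag{9}$$

*Step 2: A set on which $\mathcal E$ is small.* Choose $\mu\in\mathcal M_\beta(\theta)$ and let

$$p^*:=\int\zeta^{\otimes n}\mu(d\zeta)\in\mathcal F_n(\theta).$$

The uniform law of large numbers for multinomials gives $\int D^\beta d\mathscr L_n(p^*)=\Phi_\beta(\theta)+o(1)$. By (6), $Rp_x^*\le e^{nD(z(x))}$.

Let $\mathcal H:=(1-\delta)p^*+\delta\mathcal F_n(\theta)\subseteq\mathcal F_n(\theta)$, and take $q\in\mathcal H$. Wherever $\iota_q(x)>D(z(x))+\delta$, we have $p_x^*\le e^{-n\delta}q_x$. These sequences thus have $p^*$-mass at most $e^{-n\delta}$. Since $d_{TV}(q,p^*)\le\delta$ and $\iota_q$ is bounded, (8) gives

$$\mathcal E(q)=\sum_xp_x^*\,\iota_q(x)^\beta+o(1)\le\Phi_\beta(\theta)+o(1). \tag{10}$$

*Step 3: Volume.* Let $\pi$ be the measure $\nu_n^\theta$ with $V$ replaced by zero. Then $\nu_n^\theta$ is proportional to $e^{-\tau Rn^\beta\mathcal E}\pi$.

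The map $p\mapsto(1-\delta)p^*+\delta p$ has Jacobian at least $\delta^R$ on $\mathcal F_n(\theta)$. It sends each coordinate $p_x$ to at least $\delta p_x$. Since $\kappa\ge1$, it follows that $\pi(\mathcal H)\ge\delta^{\kappa R}$.

Let $\gamma_n'\to0$ bound the errors in (9) and (10). Then

$$\nu_n^\theta\Big(\int D^\beta d\mathscr L_n(p)>\Phi_\beta(\theta)+\gamma_n\Big)\le\delta^{-\kappa R}\exp\big\{-\tau Rn^\beta(\gamma_n-2\gamma_n')\big\}.$$

The choice $\gamma_n:=2\gamma_n'+(1+\kappa\log n)/(\tau n^\beta)$ makes the right side at most $e^{-R}$. ∎

### Proof of Theorem 1

**Lemma 5.** *The claims of Theorem 1.3 hold. If $\beta\ge\beta_K$, then $D^\beta$ is strictly convex on $\Sigma$. If $0<\beta<\beta_K$, it is not convex. When $K=2$, the ratio $W/D$ decreases strictly from $2$ to $0$ on $(1/2,1]$.*

*Proof. Step 1: The threshold.* Write $z_a=(1+h_a)/K$ and $m_k:=K^{-1}\sum_ah_a^k$. As $h\to0$,

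$$D=\frac{m_2}2-\frac{m_3}6+O(\|h\|^4),\qquad W=m_2+O(\|h\|^4),$$

and hence

$$\frac WD=2+\frac{2m_3}{3m_2}+O(\|h\|^2).$$

The ratio is continuous away from $u$, so $2\le r_K<\infty$. For $K\ge3$, a small positive multiple of $h=(K-1,-1,\dots,-1)$ has $m_3>0$, which gives $r_K>2$.

If one action has probability $1/2$ and the others are equally likely, then $W=\frac14\log^2(K-1)$ and $D\le\log K$. Thus $r_K\to\infty$.

For $K=2$, write $z=(1+s)/2$ and $t=\operatorname{artanh}s$. Then

$$\frac{dD}{ds}=t,\qquad W=(1-s^2)t^2,\qquad \frac{dW}{ds}=2(1-st)\frac{dD}{ds}.$$

So $W/D$ is the average, with respect to $dD$ on $[0,s]$, of the strictly decreasing function $2(1-st)$. It therefore decreases strictly from $2$, and it vanishes at $s=1$. In particular, $r_2=2$.

*Step 2: Convexity.* Take an interior $z\ne u$ and a direction $h$ with $\sum_ah_a=0$. The directional derivatives are $D'=\sum_ah_a\log z_a$ and $D''=\sum_ah_a^2/z_a$, and

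$$(D^\beta)''=\beta D^{\beta-2}\big(DD''-(1-\beta)D'^2\big). \tag{11}$$

Cauchy–Schwarz gives $D'^2\le WD''$. Equality holds at the nonzero direction $h_a=z_a(\log z_a-\sum_{a'}z_{a'}\log z_{a'})$. Hence (11) is always nonnegative if and only if $(1-\beta)r_K\le1$, that is, $\beta\ge\beta_K$.

In that case $D^\beta$ is convex on every segment in the interior that avoids $u$. It is also convex on interior segments through $u$, because it is convex on each side of its minimum at $u$. By continuity, it is convex on $\Sigma$.

*Step 3: Strictness.* Suppose $D^\beta$ is affine on a nontrivial segment. Extend the segment to a maximal chord of $\Sigma$. The support of $z$ is constant on the open chord, so $D^\beta$ is real analytic there, except possibly at $u$. It is therefore affine on a piece of the chord that reaches an endpoint.

At that endpoint some coordinate of the support vanishes. Hence $D>0$ there, and the one-sided derivative of $D^\beta$ is infinite. This is a contradiction. ∎

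*Proof of Theorem 1.1.* For $\beta>0$, the function $\Phi_\beta$ is convex. It is lower semicontinuous by weak compactness of $\Delta(\Sigma)$. It is upper semicontinuous because it is a finite convex function on a polytope (Rockafellar, 1970, Theorem 10.2). The weights $w_S$ are also continuous.

The grid has $e^{O(n)}$ vertices. By Theorem 2 and the Borel–Cantelli lemma, almost surely, for all large $n$, none of the exceptional events in Theorem 2 occurs at any vertex. This probability-one event involves neither the game nor $G$. Fix an outcome in it.

Let CoSESIs $\theta_n$ converge to $\theta$ along a subsequence. Passing to a further subsequence, assume that $L_n:=\mathscr L_n(P_n(\cdot|\theta_n))$ converges weakly to some $\mu$. Then $\mu$ has mean $\theta$. Each $L_n$ is a convex combination of the laws drawn at vertices within $O(1/N_n)$ of $\theta_n$.

If $\beta>0$, Theorem 2.2 and continuity give $\int D^\beta d\mu\le\Phi_\beta(\theta)$. If $\beta=0$, Theorem 2.1 and the law of large numbers give $\mu=\sum_Sw_S(\theta)\delta_{u_S}$. In both cases $\mu\in\mathcal M_\beta(\theta)$. Passing to the limit in (2), using (1), yields $\theta=\int b\,d\mu$.

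*Proof of Theorem 1.2.* If $\beta\ge\beta_K$, Lemma 5 and Jensen's inequality give $\mathcal M_\beta(\theta)=\{\delta_\theta\}$. Part 1 then reads $\theta=b(\theta)$.

Suppose $\beta<\beta_K$. Let $\Gamma:=\{z:D(z)^\beta=\Phi_\beta(z)\}$ if $\beta>0$, and $\Gamma:=\{u_S:\varnothing\neq S\subseteq\mathcal A\}$ if $\beta=0$. Every $\mu\in\mathcal M_\beta(\theta)$ is supported on $\Gamma$. For $\beta>0$, this holds because

$$\Phi_\beta(\theta)=\int D^\beta d\mu\ge\int\Phi_\beta\,d\mu\ge\Phi_\beta(\theta).$$

The set $\Gamma$ is closed, and it is a proper subset of $\Sigma$, by Lemma 5 when $\beta>0$. So there is an interior state $\theta^0\notin\Gamma$.

Choose a continuous map $b$ from $\Sigma$ into its interior with $b\equiv\theta^0$ on $\Gamma$ and $b(\theta^0)\ne\theta^0$. This map is the best response of the game with independent standard Gumbel types and $c_a=\log b_a$. By part 1, every limit point of CoSESIs equals $\theta^0$, which is not an NE.

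Theorem 1.3 was proved in Lemma 5. ∎

### Proof of Proposition 2

We claim that $\mathcal M_\beta(\theta)$ is a singleton. Its element is $\delta_\theta$ if $\theta\notin U_\beta$. Otherwise, it is the splitting supported on the two endpoints of the interval of $U_\beta$ containing $\theta$. For $\beta=0$ this is the definition, and for $\beta\ge1/2$ it follows from Lemma 5.

Let $0<\beta<1/2$ and $f:=D^\beta$. By (11), $f''$ has the sign of $1-(1-\beta)W/D$. By Lemma 5, it is first negative and then positive on $(1/2,1)$. Consider

$$g(z):=(z-1/2)f'(z)-f(z).$$

This function tends to $0$ at $1/2$ and to $+\infty$ at $1$, and $g'=(z-1/2)f''$. It therefore has a unique zero in $(1/2,1)$. That zero is $z_\beta$, and it lies in the region where $f$ is strictly convex.

It follows that $f(z)/(z-1/2)$ has its unique minimum at $z_\beta$. So the chord from $1/2$ to $z_\beta$ lies strictly below $f$ between its endpoints and is tangent to $f$ at $z_\beta$. By symmetry, $\Phi_\beta$ consists of the two chords on $U_\beta$ and equals $f$ elsewhere.

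For interior $\theta$, an optimal splitting is supported where a supporting line of $\Phi_\beta$ at $\theta$ touches $f$. Together with the mean constraint, this proves the claim. The cases $\theta\in\{0,1\}$ are trivial.

Theorem 1.1 now shows that every limit point solves $1-\theta=\hat c(\theta)$. The solution is unique because $\theta+\hat c(\theta)$ is strictly increasing. If $c$ is strictly convex, then $\hat c>c$ exactly on $U_\beta$, which gives the last assertion. ∎

### Proof of Theorem 3

Let $\bar L_n:=\mathscr L_n(\bar p)$. We show that, uniformly on $I$ and for large $n$,

$$d_{TV}\big(\bar L_n,\mathscr N_n(\theta,v_\beta(\theta))\big)=o(1),\qquad\operatorname{Var}\bar L_n=O(n^{-\min\{\beta,1\}}),\qquad\max_x\bar p_x\le n^{-6}. \tag{12}$$

Lemma 4 with $\epsilon=1/n$ then gives the two bounds in the theorem. By compactness of $I$, it is enough to prove (12) along any subsequence of sample sizes with states $\theta_n\to\theta\in I$.

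Put $f:=D^\beta$. By Lemma 2, there are affine functions $\ell_n$ on $[0,1]$ such that

$$\bar L_n(z)=\mathscr B_n(1/2)(z)\,M\big(n^\beta\ell_n(z)\big).$$

By Lemma 1, $M(s)\le C\exp\{(s^+)^{1/\beta}\}$ for all $s$, and $M(s)\ge C^{-1}\exp(s^{1/\beta})$ for $s\ge0$. In particular, (6) gives

$$\bar L_n(z)\le C\exp\big\{-n\big[D(z)-\ell_n^+(z)^{1/\beta}\big]\big\}. \tag{13}$$

*Step 1: $\ell_n$ converges to the tangent $\ell$ of $f$ at $\theta$.* Since $\bar L_n(z)\le1$, the lower bounds on $M$ and in (6) imply $\ell_n\le f+o(1)$ on $Z_n$, and hence on $[0,1]$.

By (13), for each $\delta>0$ the set $\{f>\ell_n^++\delta\}$ has exponentially small $\bar L_n$-mass. The bound $M(s)\le\kappa/|s|$ gives $\int\ell_n^-\,d\bar L_n\le\kappa n^{-\beta}$. Therefore

$$f(\theta_n)\le\int f\,d\bar L_n\le\int\ell_n^+\,d\bar L_n+o(1)=\ell_n(\theta_n)+o(1)\le f(\theta_n)+o(1).$$

Since $\theta$ is interior, the $\ell_n$ are bounded, and every limit is a supporting line of $f$ at $\theta$. Differentiability gives $\ell_n\to\ell$.

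*Step 2: Mass away from $\theta$.* Strict convexity gives $\ell<f$ on $[0,1]\setminus\{\theta\}$. In particular, $\ell(1/2)<0$ and $\max\ell<(\log2)^\beta$. The second inequality makes $\max_x\bar p_x$ exponentially small.

On a fixed small neighborhood of $1/2$, the $\ell_n$ are eventually negative and bounded away from zero. This neighborhood has mass $O(n^{-\beta})$, by Lemma 1. The function $\phi:=D-(\ell^+)^{1/\beta}$ is positive except at $1/2$ and $\theta$. So (13) shows that the mass outside any fixed neighborhood of $\theta$ is $O(n^{-\beta})$.

*Step 3: Mass near $\theta$.* We have $\phi(\theta)=\phi'(\theta)=0$ and

$$\phi''(\theta)=D''(\theta)+(\beta-1)\frac{D'(\theta)^2}{D(\theta)}=\frac1{v_\beta(\theta)}>0,$$

where positivity follows from $W/D<2$. Choose a closed interval $J\subset(0,1)$ around $\theta$ on which $\ell$ and $\phi''$ are positive.

The functions $\phi_n:=D-\ell_n^{1/\beta}$ converge to $\phi$ in $C^2(J)$. They are eventually uniformly strongly convex on $J$, with minimizers $\zeta_n\to\theta$. Stirling's formula and Lemma 1 give, uniformly on $J\cap Z_n$,

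$$\bar L_n(z)=(1+o(1))\,\frac{e^{-n\phi_n(z)}}{\sqrt{2\pi nz(1-z)}}.$$

Put $h:=\sqrt n(z-\zeta_n)$. Up to a factor independent of $z$, these weights equal $(1+o(1))e^{-h^2/(2v_\beta(\theta))}$ for bounded $h$. On all of $J$ they are at most $Ce^{-\alpha h^2}$, for some $\alpha>0$.

By dominated convergence, $\bar L_n(\cdot|J)$ is within $o(1)$ of $\mathscr N_n(\zeta_n,v_\beta(\theta))$ in total variation. It has mean $\zeta_n+o(n^{-1/2})$ and variance $O(1/n)$.

The mean of $\bar L_n$ is $\theta_n$. By Step 2 and $\beta>1/2$,

$$\zeta_n-\theta_n=o(n^{-1/2})+O(n^{-\beta})=o(n^{-1/2}).$$

We may thus replace $\zeta_n$ by $\theta_n$, and $v_\beta(\theta)$ by $v_\beta(\theta_n)$. Step 2 also gives $\operatorname{Var}\bar L_n=O(n^{-1}+n^{-\beta})$. This proves (12).

Finally, the de Moivre–Laplace theorem gives $d_{TV}(\mathscr B_n(\theta),\mathscr N_n(\theta,\theta(1-\theta)))\to0$, uniformly on $I$. Since $W(\theta)>0$ on $I$, we have $v_\beta(\theta)=\theta(1-\theta)$ if and only if $\beta=1$. Normal laws with different variances are at positive total variation distance, which proves the last assertion. ∎

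### Proof of Corollary 1

By Theorem 1, $\theta_n\to\theta_{\rm NE}$ almost surely. Take a compact neighborhood $I\subset(0,1)\setminus\{1/2\}$ of $\theta_{\rm NE}$. By Theorem 3 and the Borel–Cantelli lemma, almost surely and for large $n$, the law drawn at every vertex $\theta'\in I$ has variance $O(1/n)$ and is within $o(1)$ of $\mathscr B_n(\theta')$, uniformly in $\theta'$.

The law $L_n:=\mathscr L_n(P_n(\cdot|\theta_n))$ mixes two such laws, at vertices within $1/N_n=o(n^{-1/2})$ of $\theta_n$. It therefore has mean $\theta_n$ and variance $O(1/n)$. By (2) and Taylor's theorem,

$$1-\theta_n=\int c\,dL_n=c(\theta_n)+O(1/n).$$

Since $\theta+c(\theta)$ has slope at least one, $\theta_n=\theta_{\rm NE}+O(1/n)$. The same calculation with binomial laws gives $\theta_n^{\rm S}=\theta_{\rm NE}+O(1/n)$.

Both vertices are thus within $o(n^{-1/2})$ of $\theta_n^{\rm S}$. By Pinsker's inequality, their binomial laws are within $o(1)$ of $\mathscr B_n(\theta_n^{\rm S})$ in total variation. The same then holds for $L_n$. ∎
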